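\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\set}[1]{\llbracket #1\rrbracket}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\Fro}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
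\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Sample Complexity of Adaptive Batch Size Strategies\\
for Minibatch and Local Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Increasing the batch size is a standard way to reduce gradient noise in
distributed training, and it is often viewed as an alternative to variance
reduction methods such as SVRG. We study how much it can achieve on a sum of
$n$ smooth convex losses with condition number $\kappa\le n$. We allow every
algorithm that chooses points and batch sizes adaptively and observes the
average gradient of a fresh random batch. If the batch sizes never decrease, as
under the norm test, then $\Omega(\sqrt\kappa)$ epochs are necessary for any
number of workers and local steps. Full-batch accelerated gradient descent is
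therefore optimal in this class up to a logarithm. If the batch sizes may
decrease but not below $b$, then $\widetilde\Omega(\min\{b,\sqrt\kappa\})$ epochs
are necessary. Conversely, $\widetilde O(b+\kappa^{1/3})$ epochs suffice once
$n$ exceeds a fixed power of $\kappa$. In that regime the optimal number of
epochs is $\min\{b,\sqrt\kappa\}$, up to logarithms, for every
$b\ge\kappa^{1/3}$, and the restriction to growing batches costs a polynomial
factor. The upper bound counts gradient evaluations and not arithmetic.
\end{abstract}

\section{Introduction}

In large-scale training, each worker repeatedly draws a batch, computes its
average gradient and discards the batch. To reach high accuracy on a finite
training set, the noise in these gradients must be reduced, and there are two
established ways of doing so. Adaptive sampling enlarges the batch when a test
finds the noise too high \citep{byrd,friedlander}. Variance reduction methods
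such as SVRG \citep{svrg} evaluate each batch a second time, at a stored point,
and subtract the result. The first approach fits existing systems well, since it
needs only batch gradients and can be combined with local updates.
\citet{lau} developed it for Local SGD, using a norm test computed from the
disagreement between workers, and they regard such strategies as a form of
variance reduction.

The guarantees of the two approaches are far apart. For $n$ smooth convex
losses with condition number $\kappa\le n$, SVRG gains a digit of accuracy in
$O(1)$ epochs, whatever the noise level. For methods that control only the batch
size, the best such guarantee we know is the $O(\sqrt\kappa)$ epochs of
full-batch accelerated gradient descent. No known lower bound explains this
difference, so a better test or a better inner optimizer might conceivably
remove it. This leads to our question:
\begin{center}
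\emph{How many epochs does a method need if it can reduce gradient noise only by
choosing its batch sizes?}
\end{center}

\paragraph{Contributions.}
(i) We prove that every strategy with nondecreasing batch sizes needs
$\Omega(\sqrt\kappa)$ epochs, even if it starts from batches of size one. This
covers the algorithm implemented by \citet{lau}, with any inner optimizer and
any amount of communication. (ii) We prove that every strategy with batch sizes
at least $b$, used in any order, needs
$\Omega(\min\{b/\log^2n,\sqrt\kappa\})$ epochs. Both lower bounds hold for
arbitrary randomized algorithms. (iii) We give a strategy that alternates
between batch sizes $b$ and $n$ and needs $\widetilde O(b+\kappa^{1/3})$ epochs
when $n$ is at least a fixed power of $\kappa$. It matches (ii) for
$\kappa^{1/3}\le b\le\sqrt\kappa$, and it shows that variance reduction is
possible without indices and without a second evaluation of any batch. For
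$b<\kappa^{1/3}$ our bounds do not match.

\section{Related Work}

\paragraph{Adaptive batch size strategies.}
The norm test is due to \citet{byrd}. \citet{friedlander} analyze growing
batches on finite sums, and \citet{bollapragada} propose an inner product test.
\citet{bottou} discuss dynamic sampling and gradient aggregation as competing
ways to reduce noise. Recent work treats non-Euclidean noise scales
\citep{naganuma} and optimal schedules under scaling laws \citep{wang}. These
papers study particular update rules, whereas our lower bounds apply to all
rules at once.

\paragraph{Variance reduction.}
SVRG needs $O((n+\kappa)\log(1/\varepsilon))$ sample gradients
\citep{svrg,xiao}, and acceleration replaces $\kappa$ by $\sqrt{n\kappa}$
\citep{katyusha}. This is optimal up to logarithms when the algorithm selects
the components \citep{ws}. For $\kappa\le n$, the lower bounds from that model
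give only a constant number of epochs per digit. \citet{hofmann} share stored
gradients among neighboring examples, using their indices.

\paragraph{Sampling without indices.}
The closest work is that of \citet{arjevani} and \citet{adjl}, who study
components drawn with replacement and without their indices. The latter paper
establishes an $\Omega(n^2)$ barrier in that model and obtains
$\widetilde O(n^2+n\sqrt\kappa)$ by evaluating each sampled component at two
points. It notes that no variance reduction technique was known when only one
evaluation is allowed. Theorem~\ref{thm:upper} gives such a technique, in a
model that also offers the full batch at cost $n$. The $n^2$ barrier is absent
from our model, but we use its underlying idea, that multiplicities are hard to
estimate, in one step of the proof of Theorem~\ref{thm:monotone}.

\paragraph{Local gradient methods.}
Local SGD saves communication by averaging only occasionally \citep{stich}.
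\citet{wbss} determine the minimax rate with intermittent communication and
point out that repeated access to samples can circumvent their lower bound.
\citet{novoselov} ask whether fresh samples are strictly weaker than reused ones
in that setting under interpolation. We separate the two kinds of access in a
different setting: finite sums without interpolation, with free communication.

\paragraph{Techniques.}
Our hard objective is a smoothed maximum in the style of \citet{guzman},
analyzed by a guessing game as in \citet{braun}. Using anonymity to hide
everything except a sum is familiar from cryptography \citep{ishai}. The upper
bound uses progressive mixtures \citep{yang}, penalized model selection
\citep{bbm}, gradient correction \citep{dane}, accelerated proximal steps
\citep{ms}, a Gaussian margin argument \citep{langford} and accuracy
certificates \citep{nor}. The exponent $1/3$ also arises for quadratics whose
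Hessian has bounded trace \citep{liu}. To our knowledge, the masking
construction (Lemma~\ref{lem:mask}) and the control variate
(Lemma~\ref{lem:surrogate}) are new.

\section{Preliminaries}

\paragraph{Notation.}
We write $\set n=\{1,\dots,n\}$ and assume $n\ge2$. The symbol $\norm\cdot$
denotes the Euclidean or operator norm, $\norm\cdot_\Fro$ is the Frobenius norm,
and $\norm v_A^2=\dotp v{Av}$ for $A\succeq0$. The Bregman divergence of $F$ is
$D_F(x,y)=F(x)-F(y)-\dotp{\nabla F(y)}{x-y}$. Constants in $O(\cdot)$ are
absolute, and a tilde hides logarithms.

\subsection{Problem Formulation}

We minimize $F(x)=\frac1n\sum_{i=1}^nf_i(x)$ over $\RR^d$, starting from $x_0$.
The gradient of a batch $\calB\subseteq\set n$ is
$\nabla F_\calB(x)=|\calB|^{-1}\sum_{i\in\calB}\nabla f_i(x)$.

\begin{definition}[Batch size strategy]\label{def:strategy}
At step $t$, a \emph{strategy} chooses $x_t\in\RR^d$ and $b_t\in\set n$ as
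measurable functions of the earlier replies and its own randomness. It receives
$\nabla F_{\calB_t}(x_t)$, where $\calB_t$ is a fresh uniformly random subset of
size $b_t$ that is not disclosed. It finally returns a point $x_{\sf out}$. The
strategy \emph{uses at most $E$ epochs} if $\sum_tb_t\le En$. It is
\emph{monotone} if $b_1\le b_2\le\cdots$, and it has \emph{floor} $b$ if all
$b_t\ge b$. These properties are required for every sequence of replies.
\end{definition}

\subsection{Minibatch and Local Gradient Methods}

Consider $M$ workers that sample from a common training set and communicate
every $H$ local steps. Listing their batch gradient computations in order of
time produces a strategy, for any $M$, any $H$ and any inner optimizer. Its
floor is the smallest batch whose gradient is observed separately.

In particular, consider the implemented algorithm of \citet[Appendix~A]{lau}
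with identical data on the workers. It computes a statistic $\mathsf T$ from the
workers' batch gradients and replaces the common local batch size $b$ by
$\max\{\mathsf T,b\}$. It is therefore a monotone strategy. SVRG is not a
strategy, because it evaluates the same batch at two points.

\section{A Non-Monotone Batch Size Strategy}\label{sec:method}

We describe one attempt to halve the optimality gap. After rescaling, each $f_i$
is convex and $1$-smooth, $F$ is $(1/\kappa)$-strongly convex, $x_0=0$, and the
gap at $0$ is at most $1$. Pseudocode is in Appendix~\ref{app:algorithm}.

\subsection{Control Variates from Unlabeled Batches}

SVRG subtracts $\nabla F_\calB(0)$ from $\nabla F_\calB(x)$. We cannot observe
$\nabla F_\calB(0)$, so we guess it from $\nabla F_\calB(x)$. With $O(n\log n)$
batches of size $b$ at the origin, we first learn a finitely supported
distribution $\pi$ on $\RR^d$. Its code length $\ell(s)=\log(1/\pi(s))$
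satisfies $\Ex_\calB\,\ell(\nabla F_\calB(0))=O(b\log n)$. For a resolution
$\tau>0$ and a standard Gaussian vector $Z$, define
\begin{equation}\label{eq:denoiser}
\begin{gathered}
m(y)\in\argmin_{s\,:\,\pi(s)>0}\{\norm{y-s}^2+8\tau^2\ell(s)\},\qquad
\overline m(g)=\Ex\,m(g+\tau Z),\\
\Gamma(g)=\tau^{-1}\Ex[(m(g+\tau Z)-g)Z^\top],
\end{gathered}
\end{equation}
with ties broken in a fixed order. The residual
$\nabla F_\calB(x)-\overline m(\nabla F_\calB(x))$ has a variance that does not
depend on the original noise level. Denote its mean over batches of size $b$ by
$U(x)$.

The guess $\overline m$ also absorbs part of the change in the gradient, as
measured by its Jacobian $\Gamma$. To correct for this, fix a threshold $K$ and
put $\Gamma_\calB=\Gamma(\nabla F_\calB(0))$ if this matrix has Frobenius norm at
most $K$, and $\Gamma_\calB=0$ otherwise. Let $\widehat\Gamma$ and
$\widehat\Sigma$ be the averages of $\Gamma_\calB$ and
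$\Gamma_\calB\Gamma_\calB^\top$ over $q'$ new batches. Split the singular value
decomposition as $\widehat\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1$ holds the
singular values above $1/2$. Set
\begin{equation}\label{eq:surrogate}
Q=(I-\Gamma_2)^{-1},\qquad V(x)=QU(x),\qquad
J=\underbrace{4Q\Gamma_1\Gamma_1^\top Q^\top}_{J_1}
 +\underbrace{(4/b)\,Q\widehat\Sigma Q^\top}_{J_2}.
\end{equation}
Small batches estimate $V$ cheaply. Differences of $V$ agree with differences of
$\nabla F$ up to an error controlled by $J$. The matrix $J_1$ has rank
$O(b\log n)$, and $J_2$ has trace $O(\log n)$.

\subsection{The Accelerated Outer Loop}

Let $\lambda=\kappa^{-1/3}$ and $A=\lambda I+8J$. With the help of $V$, a
proximal step in the norm $\norm\cdot_A$ costs only logarithmically many full
batches. We couple these steps with a center-of-gravity method for a Gaussian
measure. The number of outer steps is then
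$\widetilde O(\sqrt{\lambda\kappa}+\log\det(A/\lambda))
=\widetilde O(b+\kappa^{1/3})$.

\subsection{Practical Considerations}

Our construction of $\pi$ enumerates the possible memberships of the observed
batches, which takes exponential time. We also assume exact arithmetic and exact
Gaussian integrals. The purpose of the method is to determine the sample
complexity, and we do not propose it for training as it stands.

\section{Complexity Analysis}

\begin{assumption}[Smooth convex losses]\label{ass:smooth}
Each $f_i$ is convex and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Strong convexity and initial gap]\label{ass:strong}
The function $F$ is $\mu$-strongly convex, with minimizer $x^\star$ and minimum
$F^\star$, and $F(x_0)-F^\star\le\Delta$. We write $\kappa=L/\mu$.
\end{assumption}

A strategy may know $n,d,L,\mu,\Delta$. We call it
\emph{$\varepsilon$-accurate} if
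$\Prob(F(x_{\sf out})-F^\star\le\varepsilon\Delta)\ge0.9$ on every instance
satisfying both assumptions. Below, $c$ and $C$ are positive absolute constants.
The proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Batch size floor]\label{thm:floor}
Let $\kappa\ge C$, $C\log^2n\le b\le n$, $d\ge\sqrt\kappa$ and
$\varepsilon\le1/2$. Every $\varepsilon$-accurate strategy with floor $b$ needs
at least
\[
c\,\min\{b/\log^2n,\ \sqrt\kappa\}\quad\text{epochs}.
\]
\end{theorem}

\begin{theorem}[Monotone batch sizes]\label{thm:monotone}
Let $C\log^2n\le\kappa\le n$, $d\ge\sqrt\kappa$ and $\varepsilon\le1/\kappa$.
Every $\varepsilon$-accurate monotone strategy needs at least $c\sqrt\kappa$
epochs.
\end{theorem}

\begin{theorem}[Alternating batch sizes]\label{thm:upper}
For every $d$, every $b\in\set n$ and every $\varepsilon\le1/2$, there is an
$\varepsilon$-accurate strategy with batch sizes in $\{b,n\}$ that uses at most
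\[
C\Big[(b+\kappa^{1/3})\log^3(2n\kappa)+\frac{(2\kappa\log(\mathrm en))^C}{n}\Big]
\log\frac1\varepsilon\quad\text{epochs}.
\]
\end{theorem}

Full-batch accelerated gradient descent uses
$O(\sqrt\kappa\log(1/\varepsilon))$ epochs \citep{nesterov}. It is monotone and
respects every floor. Combining this fact with the three theorems gives the
following.

\begin{corollary}\label{cor:main}
There is an absolute constant $C'$ such that the following holds when
$n\ge\kappa^{C'}$, $\kappa\ge C'\log^6n$, $d\ge\sqrt\kappa$ and
$\varepsilon\le1/\kappa$. Up to powers of $\log(n/\varepsilon)$, the optimal
number of epochs is
\begin{center}
\begin{tabular}{ll}
$\sqrt\kappa$ & among monotone strategies,\\
$\min\{b,\sqrt\kappa\}$ & among strategies with floor $b\ge\kappa^{1/3}$,\\
at most $\kappa^{1/3}$ & among all strategies.
\end{tabular}
\end{center}
\end{corollary}

For comparison, SVRG with batches of size $b$ uses $O(\log(1/\varepsilon))$
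epochs when $n\ge b\kappa$. A second evaluation of each batch is thus worth a
factor of $\sqrt\kappa$, up to a logarithm, over every growing batch size rule.
Allowing the batch size to decrease recovers a factor of at least
$\kappa^{1/6}$, again up to logarithms.

\begin{remark}[Scope of the lower bounds]
The hard instances have gradient variance $n^{O(1)}L\Delta$, so the bounds
concern accuracies that are polynomially small relative to the noise. This is
the regime in which linear convergence is useful. Definition~\ref{def:strategy}
does not cover methods that observe per-sample variances or loss values, or that
sample by reshuffling.
\end{remark}

\section{Concluding Remarks}

Adaptive batch sizes and variance reduction have different worst-case
complexities on finite sums. No improvement of the norm test that uses only
batch gradients and keeps the batch size nondecreasing can gain more than a
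logarithmic factor over full-batch acceleration. Strategies that return to small
batches can gain a polynomial factor, and for $b\ge\kappa^{1/3}$ the smallest
available batch size determines the gain. It remains open whether the term
$\kappa^{1/3}$ is necessary, how small $n$ can be in Corollary~\ref{cor:main},
and whether the upper bound can be attained in polynomial time.

\appendix

\section{Main Algorithm}\label{app:algorithm}

We use the normalization of Section~\ref{sec:method}. Let $D=\sqrt{2\kappa}$, so
that $\norm{x^\star}\le D$. For a large absolute constant $C_2$, put
\[
\lambda=\kappa^{-1/3},\qquad
N=\lceil C_2(b+\kappa^{1/3})\log^2(2n\kappa)\rceil,\qquad
\nu^2=\frac1{4\lambda^2\log(2N)},\qquad \gamma=\mathcal N(0,\nu^2I).
\]

\paragraph{Algorithm A.1} (one attempt to halve the gap).
\begin{enumerate}
\item Using batches of size $b$ at the origin, construct $\pi$
(Lemma~\ref{lem:prior}) and then $Q$ and $J$ as in \eqref{eq:surrogate}. Set
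$A=\lambda I+8J$, $x=0$ and $\calK=\RR^d$.
\item Repeat the following until $N$ null steps have occurred.
\begin{enumerate}
\item Let $z$ be the mean of $\gamma$ conditioned on $\calK$, and set
$y=(1-\lambda)x+\lambda z$.
\item Using Lemma~\ref{lem:prox}, compute $x^+$ and $g=\nabla F(x^+)$ with
\begin{equation}\label{eq:prox}
\norm{g+A(x^+-y)}_{A^{-1}}^2\le\lambda/4.
\end{equation}
If $g=0$, return $x^+$.
\item If $\dotp g{x-x^+}\ge\lambda/8$, set $x\leftarrow x^+$ (a \emph{serious
step}). Otherwise record $(x^+,g)$ and set
$\calK\leftarrow\calK\cap\{v:\dotp g{z-v}\ge0\}$ (a \emph{null step}).
\end{enumerate}
\item Let $(x_t^+,g_t)_{t\in\set N}$ be the recorded pairs. If some probability
vector $p$ satisfies
\begin{equation}\label{eq:certificate}
\max_{\norm v\le D}\ \sum_{t=1}^Np_t\dotp{g_t}{x_t^+-v}\le\frac12,
\end{equation}
return $\sum_tp_tx_t^+$. Otherwise report failure.
\end{enumerate}

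\section{Proofs of Main Text}\label{app:proofs}

\subsection{Technical Lemmas}

We use three standard facts. The first combines the cocoercivity inequality
\citep{nesterov} with the variance formula for sampling without replacement.

\begin{lemma}\label{lem:coco}
Let each $f_i$ be convex and $1$-smooth, and let $\calB$ be a uniform batch of
size $b$. Put $\delta_\calB=\nabla F_\calB(x)-\nabla F_\calB(x')$ and
$\delta=\Ex\,\delta_\calB$. Then $\norm\delta^2\le2D_F(x,x')$ and
$\Ex\norm{\delta_\calB-\delta}^2\le2D_F(x,x')/b$.
\end{lemma}

\begin{lemma}[\citealp{lv}]\label{lem:grunbaum}
For a log-concave probability density, every closed half-space that contains the
mean has probability at least $1/\mathrm e$.
\end{lemma}

\begin{lemma}[\citealp{zinkevich}]\label{lem:ogd}
Run $S$ projected gradient steps in a ball of radius $\rho$, along arbitrary
vectors $G_t$ of norm at most $G$, with step size $2\rho/(G\sqrt S)$. Then
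$\frac1S\sum_t\dotp{G_t}{x_t-v}\le2\rho G/\sqrt S$ for every $v$ in the ball.
\end{lemma}

\subsection{Proofs of Theorems~\ref{thm:floor} and~\ref{thm:monotone}}

We first construct an objective on $\RR^k$ that requires $\Omega(k)$ local
queries. We then perturb the components so that each local query costs
$\Omega(n)$ samples. A \emph{local query} to $\varphi$ at $x$ returns the
restriction of $\varphi$ to the cube $\{x':\norm{x'-x}_\infty\le1/2\}$.

It suffices to work in $\RR^k$ with $x_0=0$ and convenient values of $L$ and
$\Delta$. Translating, and replacing $f_i$ by $\alpha f_i(\beta\,\cdot)$,
produces any prescribed $x_0$, $L$ and $\Delta$. Adding a known quadratic in the
remaining coordinates handles $d>k$.

\paragraph{The objective.}
Let $\mu_0=1/(12k^2)$. Draw $\theta_j=(s_j,c_j)$, $j\in\set k$, independently
and uniformly from $\{\pm1\}\times\set k$. Define
\[
\varphi_\theta(x)=\max_{p\ge0,\ \sum_jp_j=1}
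\Big\{\sum_{j=1}^kp_j(s_jx_j-c_j)-\tfrac12\norm p^2\Big\}.
\]
This function is convex, $1$-smooth and $1$-Lipschitz, and
$|\varphi_\theta(x)|\le\norm x+2k$. Let $\chi\colon\RR^k\to[0,1]$ equal $1$ on
the ball of radius $12k^{3/2}$, and put
$G_\theta(x)=\frac{\mu_0}2\norm x^2+\chi(x)\varphi_\theta(x)$.

\begin{lemma}\label{lem:local}
We have $G_\theta(0)\le0$ and $-7.5k\le\inf G_\theta\le-6k$. Every randomized
procedure that makes at most $k/400$ local queries to $\varphi_\theta$ returns,
with probability at least $0.3$, a point $\widehat x$ with
$G_\theta(\widehat x)-\inf G_\theta\ge4.5k$.
\end{lemma}

\begin{proof}
Clearly $G_\theta(0)\le0$, and $G_\theta(-12k\,s)\le6k-12k$. Taking $p$ uniform
gives $\chi\varphi_\theta(x)\ge-\norm x/\sqrt k-1.5k$, and hence
$G_\theta\ge-7.5k$. Taking $p$ to be the $j$th basis vector shows that
$G_\theta(x)\ge-1.5k$ whenever $s_jx_j\ge0$. It therefore suffices to find $j$
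with $\Prob(s_j\widehat x_j\ge0)\ge0.3$.

Write $z_j=s_jx_j-c_j$ and $z_*=\max_jz_j$. The maximizing $p$ has the form
$p_j=(z_j-\alpha)_+$. Since $p_j\le1$, it is supported on $\{j:z_j>z_*-1\}$.
Consequently the answer to a local query at $x$ is determined by the pairs
$(j,\theta_j)$ with $z_j\ge z_*-2$.

We can find these pairs by asking questions ``is $\theta_j=(s,c)$?'' in
decreasing order of $sx_j-c$. We ask until the first positive answer, which
determines $z_*$. We then ask the remaining questions with $sx_j-c\ge z_*-2$, of
which there are at most $6k$. Questions whose answers are already known are not
counted. Given all previous answers, each $\theta_j$ is uniform on the values not
yet excluded, so each counted question succeeds with probability at least
$1/(2k)$. A local query thus costs at most $8k$ questions in expectation. It
follows that for some $j$, the total number $n_j$ of questions about $\theta_j$
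satisfies $\Ex\,n_j\le8k/400$. Hence $\Prob(n_j>k/5)\le0.1$.

Fix the other secrets and the internal randomness. Consider the run in which all
questions about $\theta_j$ are answered negatively, stopped before it asks more
than $k/5$ of them. Suppose the real run has $n_j\le k/5$ and
$s_j\widehat x_j<0$. One possibility is that $\theta_j$ is among the values asked
in the fixed run, which has probability at most $0.1$. Otherwise the two runs
coincide and $s_j$ has the sign opposite to a fixed number, which has
probability at most $0.5$. Thus
$\Prob(s_j\widehat x_j\ge0)\ge1-0.1-0.1-0.5$.
\end{proof}

\paragraph{The components.}
Let $k\le n$, let $c_0$ be a small absolute constant, and put
\[
w=\tfrac17,\quad \varrho=\frac w{2(k+1)},\quad u=c_0k^{-6},\quad
\Lambda=\lceil\log_2(400k^2n^3/u)\rceil=O(\log n),\quad W=2^{\Lambda+1}u.
\]
Consider $k+1$ grids of cubes of side $w$, the $r$th of which is shifted by
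$2r\varrho(1,\dots,1)$. The \emph{core} of a cube consists of its points at
distance at least $\varrho$ from every face. Each coordinate of a point is closer
than $\varrho$ to the faces of at most one grid, so every point lies in some
core. For a cube $\calC$ with center $x_\calC$, let
\[
\chi_\calC(x)=\big(1-\dist(x,\operatorname{core}\calC)^2/\varrho^2\big)_+^2.
\]
This function equals $1$ and has zero gradient on the core. It vanishes, with its
gradient, outside the interior of $\calC$. Its gradient has norm $O(k)$ and is
$O(k^2)$-Lipschitz.

We arrange at most $n/2$ of the components in pairs. A pair $p$ has a function
$\psi_p$, and its two members receive the perturbations $+\psi_p$ and $-\psi_p$.
There are two kinds of pairs.
\begin{itemize}
\item \emph{Digit pairs.} For each $j\in\set k$ and $l\in\{0,\dots,\Lambda-1\}$,
there is a class of $\lfloor n/(8k\Lambda)\rfloor$ pairs with
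$\psi_p(x)=2^lu\,x_j$.
\item \emph{Mask pairs.} There are $\lfloor n/8\rfloor$ pairs with
$\psi_p(x)=\sum_\calC\chi_\calC(x)\dotp{\zeta_{p,\calC}}{x-x_\calC}$. The sum is
over the cubes of all grids, and the variables $\zeta_{p,\calC}$ are independent
and uniform on $[-u,u)^k$.
\end{itemize}
The gradient of a mask has norm $O(uk^3)$ and is $O(uk^4)$-Lipschitz. We choose
$c_0$ so that these bounds are at most $1$ and $\mu_0/2$, respectively. Given a
function $\varphi$ and vectors $a_i$, with $a_i=0$ on paired components, set
\begin{equation}\label{eq:instance}
f_i(x)=\tfrac{\mu_0}2\norm x^2+\varphi(x)+\dotp{a_i}x+
\begin{cases}\pm\psi_p(x)&\text{if $i$ is a member of pair $p$,}\\
0&\text{otherwise.}\end{cases}
\end{equation}
The perturbations cancel in $F$.

\begin{lemma}[Masking]\label{lem:mask}
There is an absolute constant $C_1$ with the following property. Let
$C_1k\log^2n\le b\le n$, and fix the vectors $a_i$ and a set
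$\calX\subseteq\RR^k$. Let $\varphi$ be a random $C^1$ function, independent of
the masks, that vanishes outside $\calX$ and satisfies
$\norm{\nabla\varphi}_\infty\le n$. Suppose a strategy draws at most $T\le nk$
samples from \eqref{eq:instance}, and requests batches smaller than $b$ only at
$\ell_\infty$-distance greater than $1$ from $\calX$. Then there is a simulator
that accesses $\varphi$ through at most $32T/n$ local queries and can be coupled,
for the same $\varphi$, to give the same output with probability at least
$0.97$.
\end{lemma}

\begin{proof}
The \emph{load} of query $t$ is the sum of $b_{t'}$ over all $t'\le t$ with
$\norm{x_{t'}-x_t}_\infty\le w$. Call the query \emph{small} if $b_t<b$.
Otherwise call it \emph{light} if its load is at most $n/32$, and \emph{heavy} if
not.

\emph{Step 1: local queries.}
At a heavy query, the simulator makes a local query at $x_t$, unless it has
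already made one within $\ell_\infty$-distance $2w$. The chosen points are more
than $2w$ apart, so their loads count disjoint sets of samples. There are
therefore at most $32T/n$ of them. Since $3w<1/2$, at every heavy query the
simulator knows $\nabla\varphi$ within $\ell_\infty$-distance $w$ of $x_t$. The
same holds at a small query, because $\varphi$ vanishes near $x_t$.

\emph{Step 2: the contents of a light batch.}
A batch \emph{splits} a pair if it contains exactly one member. Let $S_t$ be the
set of split pairs. Up to terms that are known once the batch is known,
$b_t\nabla F_{\calB_t}(x_t)$ equals
\[
b_t\nabla\varphi(x_t)+\sum_{p\in S_t}\epsilon_{t,p}\nabla\psi_p(x_t).
\]
Given $S_t$ and the rest of the batch, the signs $\epsilon_{t,p}$ are independent
and uniform.

Say that query $t$ \emph{touches} $\zeta_{p,\calC}$ if $p\in S_t$ and $x_t$ is in
the interior of $\calC$. For a light query, choose a cube $\calC_t$ whose core
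contains $x_t$. The query's \emph{own variables} are those
$\zeta_{p,\calC_t}$ that it touches and that no earlier query has touched. By the
bound on the load, at least $\lfloor n/8\rfloor-n/32\ge n/16$ variables of
$\calC_t$ are untouched before the query. Let
$m_*=\lceil\log_2(100nk)\rceil$. We claim that, with probability at least
$0.99$, every light query splits a pair in each digit class and has at least
$m_*$ own variables.

To see this, include each component independently with probability
$b_t/n\le1/32$. Pairs are then split independently, each with probability at
least $b/n$. A given digit class has no split pair with probability at most
$\exp(-b/(16k\Lambda))$. By Chernoff's bound, there are fewer than $b/32$ own
variables with probability at most $\exp(-b/128)$. Conditioning on the batch size
being $b_t$ multiplies probabilities by at most $n+1$, because $b_t$ is the mode
of the binomial distribution. For large $C_1$, a union bound over the classes and
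the at most $nk$ queries proves the claim. The simulator aborts if the claim
fails.

\emph{Step 3: the digits hide the coarse part of a light reply.}
Designate one split pair in each digit class, and let $Y_t$ be their total
contribution. Its coordinates are independent and uniform on the $2^\Lambda$ odd
multiples of $u$ in $(-W/2,W/2)$. Put
\[
X_t=b_t\nabla\varphi(x_t)+
\sum_{p\in S_t\text{ mask}}\epsilon_{t,p}\nabla\psi_p(x_t),
\qquad\text{so that }\norm{X_t}_\infty\le2n^2.
\]
Modify the experiment by reducing $X_t+Y_t$ modulo $W$ into $[-W/2,W/2)^k$. This
changes the reply only if a coordinate of $Y_t$ is within $2n^2$ of $\pm W/2$.
The probability that this ever happens is at most
$nk\cdot4kn^2/(u2^\Lambda)\le0.01$.

The reduced vector is uniform over the points of $[-W/2,W/2)^k$ that are
congruent to $X_t+u(1,\dots,1)$ modulo $2u$. The designated signs are used
nowhere else. Hence the simulator can generate the modified reply from the batch
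and the residue
\[
\overline X_t=X_t\bmod 2u\ \in\ \mathbb T=(\RR/2u\ZZ)^k.
\]

\emph{Step 4: the masks hide the residue.}
Identify $[-u,u)^k$ with $\mathbb T$. The simulator draws the batches itself and
draws the mask variables only when they are needed. Each variable is
\emph{untouched}, \emph{fixed}, or \emph{reserved} for a light query. The
variables reserved for query $t$ form its \emph{group}. They belong to $\calC_t$
and enter $X_t$ with coefficients $\pm1$. All other variables touched by query
$t$ will be fixed. Thus the group satisfies
\begin{equation}\label{eq:group}
\sum_{\zeta\text{ in the group}}\pm\zeta=\overline X_t-b_t\nabla\varphi(x_t)
-(\text{contribution of fixed variables})\quad\text{in }\mathbb T.
\end{equation}
We maintain the following invariant. Given $\varphi$ and all values drawn so far,
the untouched variables and the groups are mutually independent, each untouched
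variable is uniform, and each group is uniform on the solutions of
\eqref{eq:group}.

Under this invariant, an untouched variable can be fixed by drawing it uniformly.
So can a reserved variable whose group has another member, because any proper
subset of a group is jointly uniform. The last member of a group is determined by
\eqref{eq:group}, and fixing it requires $\nabla\varphi$ at that group's query.
Each of these operations samples from the correct conditional law and preserves
the invariant.

At a light query, the simulator fixes all touched variables other than the
query's own. It aborts if this requires fixing the last member of a group. The
own variables make $\overline X_t$ uniform on $\mathbb T$, independently of
$\varphi$ and of all values drawn so far. The simulator therefore draws
$\overline X_t$ uniformly and reserves the own variables as a new group. The
invariant is preserved.

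At a heavy or small query, the simulator fixes all reserved variables in the
cubes whose interiors contain $x_t$. The queries that own them lie within
$\ell_\infty$-distance $w$ of $x_t$, so Step~1 supplies the required gradients.
It then fixes the remaining touched variables and computes the exact reply.

Until it aborts, the simulator thus reproduces the modified experiment exactly,
jointly with $\varphi$.

\emph{Step 5: groups are not exhausted.}
An abort in Step~4 requires that all own variables of some light query $t$ be
touched by later light queries in $\calC_t$. These later queries have total size
at most $n/32$, since the load of the last one counts them all. Draw their
batches one element at a time. Each draw hits a specified pair with conditional
probability at most $3/n$. A union bound over the positions of the hits shows
that $m_*$ specified pairs are all hit with probability at most
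$(n/32)^{m_*}(3/n)^{m_*}\le1/(100nk)$. Summing over $t$ gives $0.01$. The three
exceptional events together have probability at most $0.03$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Let $k=\lfloor c_1\min\{b/\log^2n,\sqrt\kappa\}\rfloor$ with
$c_1=\min\{1/C_1,1/5\}$. Then $k\ge1$ if $C$ is large. In \eqref{eq:instance}
take $\varphi=\varphi_\theta$ and $a_i=0$, and let $\calX=\RR^k$. Then
$F=G_\theta$ with $\chi\equiv1$. Each $f_i$ is convex and $2$-smooth, and $F$ is
$\mu_0$-strongly convex with $2/\mu_0=24k^2\le\kappa$. By Lemma~\ref{lem:local},
the initial gap is at most $\Delta=7.5k$.

Suppose a strategy with floor $b$ draws at most $nk/12800$ samples. The simulator
of Lemma~\ref{lem:mask} makes at most $k/400$ local queries. By
Lemma~\ref{lem:local}, the strategy leaves a gap of at least $4.5k>\Delta/2$ with
probability at least $0.27$. This is an average over $\theta$ and the masks, so
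it also holds for some fixed instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
We confine the hard objective to a ball that small batches cannot find. Let
$k=\lfloor c_3\sqrt\kappa\rfloor$ for a small absolute constant $c_3$, and put
\[
r=\lceil\log_2(100nk)\rceil,\qquad m_0=\lfloor n/(4r)\rfloor,\qquad
b=\lceil C_1k\log^2n\rceil.
\]
Since $k\le c_3\sqrt n$, taking $c_3$ small and then $C$ large ensures that
\[
r\le k,\qquad b\le m_0/2,\qquad 2nk/m_0^2\le10^{-4}.
\]

\emph{The instance.}
Let $R=C_3k^2$ with $C_3$ a large absolute constant, fixed before $c_3$. Choose a
smooth $\chi\colon\RR^k\to[0,1]$ that equals $1$ on the ball of radius $R$,
vanishes outside the ball of radius $2R$, and has first and second derivatives of
norm $O(1/R)$ and $O(1/R^2)$. The gradient of $\chi\varphi_\theta$ has norm
$O(1)$. Almost everywhere, its Hessian differs from $\chi\nabla^2\varphi_\theta$
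by $O(1/R)\le\mu_0/4$.

Draw $\omega$ uniformly from $\{\pm1\}^r$, and set
$y=5R(\omega,0,\dots,0)\in\RR^k$. From the unpaired components form $r$ classes
of size $2m_0$. Let $\beta=5R\mu_0n/2$, and let $\mathbf e_j$ be the $j$th basis
vector. In class $j$, give $m_0+\omega_j$ components the vector
$a_i=-\beta\mathbf e_j$, and give the other $m_0-\omega_j$ components the vector
$a_i=\beta\mathbf e_j$. All remaining $a_i$ are zero. Then
$\frac1n\sum_ia_i=-\mu_0y$.

Take $\varphi(x)=(\chi\varphi_\theta)(x-y)$ in \eqref{eq:instance}. Then
$F(x)=G_\theta(x-y)$ up to an additive constant. Each $f_i$ is convex and
$2$-smooth, and $F$ is $(3\mu_0/4)$-strongly convex, with ratio
$32k^2\le\kappa$. The initial gap is at most
$\Delta=\mu_0\norm y^2/2+7.5k=O(k^3)$. Hence $\Delta/\kappa<4.5k$ when $c_3$ is
small.

\emph{Small batches do not find $y$.}
Suppose a monotone strategy draws at most $T=nk/12800$ samples. Its queries of
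size less than $b$ form an initial phase. Compare this phase in two experiments,
both with $\varphi=0$. The first uses the vectors $a_i$ above. The second uses
balanced classes, with $m_0$ components of each sign.

Reveal the batch elements one at a time. For an element of one of the $r$
classes, reveal only its class and sign. For any other element, reveal its
identity. Given the masks, this determines the replies. The two experiments
differ only in the conditional probabilities of the signs. Since $b\le m_0/2$,
these lie in $[1/3,2/3]$ in the balanced experiment, and they change by at most
$2/(3m_0)$. Bounding Kullback--Leibler divergence by $\chi^2$-divergence, each
draw contributes at most $2/m_0^2$. The total is at most $10^{-4}$, so by
Pinsker's inequality the total variation distance is at most $0.01$.

In the balanced experiment the queries are independent of $y$. Each query is
within distance $4R$ of at most one of the $2^r$ possible values of $y$. Hence
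some query of the initial phase comes within $4R$ of $y$ with probability at most
$nk2^{-r}\le0.01$. In the first experiment this probability is at most $0.02$.
The same bound holds for the real instance, whose replies agree with those of the
first experiment until such a query occurs.

\emph{Conclusion.}
Condition on $y$. Modify the strategy so that it stops if it is about to request
a batch smaller than $b$ within distance $4R$ of $y$. The modified strategy
satisfies the hypothesis of Lemma~\ref{lem:mask}, with $\calX$ the ball of radius
$2R$ about $y$. A local query to $\varphi$ can be answered by one local query to
$\varphi_\theta$. By Lemma~\ref{lem:local}, the original strategy leaves a gap of
at least $4.5k>\varepsilon\Delta$ with probability at least $0.3-0.03-0.02$.
Again this holds for some fixed instance.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

If $b>\sqrt\kappa$, full-batch accelerated gradient descent meets the stated
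bound. It also does so if $n/2<b\le\sqrt\kappa$. We may therefore assume
$b\le\min\{\sqrt\kappa,n/2\}$, and we use the normalization of
Section~\ref{sec:method}. Put
\[
P=2\kappa\log(\mathrm en),\qquad \calH=1+200\,b\log n,\qquad
a_\calB=\nabla F_\calB(0).
\]
Here $\calB$ is a uniform batch of size $b$. We call a quantity
\emph{polynomial} if it is at most $P^{O(1)}$.

We first show that $O(n\log n)$ unlabeled batches give a short code for
$a_\calB$, although this vector can take $\binom nb$ values.

\begin{lemma}\label{lem:prior}
With $O(n\log n)$ batches of size $b$ at the origin, one can construct a finitely
supported distribution $\pi$ such that $\Ex_\calB[\ell(a_\calB)+1]\le\calH$ with
probability at least $0.98$.
\end{lemma}

\begin{proof}
Let $q=\lceil4n\log(100n)\rceil$. We claim that the indicator vectors of $q$
batches span $\RR^n$ with probability at least $0.99$. Suppose the current span
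has codimension $r\ge1$. We show that the next indicator lies outside it with
probability at least $r/(4n)$.

If $r\ge2$, choose a set $I$ of $r$ coordinates such that a vector in the span is
determined by its coordinates outside $I$. With probability at least $r/(2n)$,
the first element of $\calB$ lies in $I$ and a specified other element of $I$ is
not in $\calB$. Given $\calB\setminus I$, whenever $0<|\calB\cap I|<r$ there are
at least two equally likely choices of $\calB\cap I$. At most one of them gives a
vector in the span.

If $r=1$, let $v$ be a normal vector of the span. If $v$ is constant, every
indicator lies outside the span. Otherwise choose $i,j$ with $v_i\ne v_j$. The
batch contains exactly one of $i,j$ with probability at least $1/n$. Exchanging
them shows that it then lies outside the span with probability at least $1/2$.

The expected codimension after $q$ batches is therefore at most
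$n\mathrm e^{-q/(4n)}\le0.01$, which proves the claim.

Observe $q$ replies. Let $\calT$ be the set of tables in $(\RR^d)^n$ that produce
these replies for some sequence of $q$ batches with spanning indicators. Each
sequence determines at most one table, so $|\calT|\le\binom nb^q$. By the claim,
$\calT$ contains the true table $(\nabla f_i(0))_i$ with probability at least
$0.99$. Condition on a first stage for which it does.

Each table defines a distribution of batch means. Put the uniform prior on
$\calT$ and observe $q$ further replies $g_1,\dots,g_q$. Let $\pi_t$ be the
posterior predictive distribution before $g_t$. The product $\prod_t\pi_t(g_t)$
is the marginal likelihood. The true table alone contributes at least
$|\calT|^{-1}\binom nb^{-q}$ to it, so
\[
\frac1q\sum_{t=1}^q\log\frac1{\pi_t(g_t)}\le2\log\binom nb\le2b\log n.
\]
Each $g_t$ has the law of $a_\calB$ and is independent of $\pi_t$. For
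$\pi=\frac1q\sum_t\pi_t$, Jensen's inequality shows that
$\Ex_\calB\,\ell(a_\calB)$ has expectation at most $2b\log n$. Markov's
inequality finishes the proof. If any of these objects is undefined, the attempt
reports failure.
\end{proof}

\begin{lemma}\label{lem:denoise}
Suppose $\pi(g)>0$ and $\norm\delta\le\tau$, and put $h=\ell(g)+1$. The maps in
\eqref{eq:denoiser} satisfy
\begin{gather*}
\norm{\Gamma(g)}_\Fro^2\le16h,\qquad
\norm{g+\delta-\overline m(g+\delta)}\le8\tau\sqrt h,\\
\norm{\overline m(g+\delta)-\overline m(g)-\Gamma(g)\delta}
\le4\sqrt h\,\norm\delta^2/\tau.
\end{gather*}
\end{lemma}

\begin{proof}
Let $\widehat s=m(g+\tau Z)$ and $X_s=\dotp Z{s-g}/\norm{s-g}$, with $X_g=0$.
Comparing $\widehat s$ with $g$ in \eqref{eq:denoiser} gives
\[
\norm{\widehat s-g}^2+8\tau^2\ell(\widehat s)
\le2\tau X_{\widehat s}\norm{\widehat s-g}+8\tau^2\ell(g)
\le\tfrac12\norm{\widehat s-g}^2+2\tau^2X_{\widehat s}^2+8\tau^2\ell(g).
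\]
By Jensen's inequality,
\[
\Ex\max_s(X_s^2-4\ell(s))\le4\log\sum_s\pi(s)\,\Ex\,\mathrm e^{X_s^2/4}
\le2\log2.
\]
Hence $\Ex\norm{\widehat s-g}^2\le16\tau^2h$. The coordinates of $Z$ are
orthonormal in $L^2$, so Bessel's inequality gives the bound on $\Gamma(g)$.

Put $t=\norm\delta/\tau\le1$ and $\mathcal L=\exp(\dotp Z\delta/\tau-t^2/2)$. A
Gaussian change of variables gives
$\overline m(g+\delta)-g=\Ex[(\widehat s-g)\mathcal L]$. Moreover,
$\Ex\mathcal L^2\le\mathrm e$ and
\[
\Ex(\mathcal L-1-\dotp Z\delta/\tau)^2=\mathrm e^{t^2}-1-t^2\le t^4.
\]
The other two bounds follow from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Control variate]\label{lem:surrogate}
Assume the conclusion of Lemma~\ref{lem:prior}, and let $\rho$ and $1/\xi$ be
polynomial. There are polynomial $\tau,K,q'$ such that, with probability at least
$0.97$, the objects in \eqref{eq:surrogate} have the following properties.
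\begin{enumerate}
\item[(a)] $\rank J_1=O(\calH)$, $\norm{J_1}=O(\calH)$ and $\tr J_2=O(\log n)$.
The constants do not depend on $\rho$ or $\xi$.
\item[(b)] The error $e=\nabla F-V$ satisfies, for all $v$ and all
$\norm x,\norm{x'}\le\rho$,
\[
\dotp v{e(x)-e(x')}\le\norm v_J\sqrt{D_F(x,x')}+\xi\norm v.
\]
\item[(c)] For $\norm x\le\rho$, one batch of size $b$ at $x$ gives an unbiased
estimate of $V(x)$ with second moment at most $256\tau^2\calH$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\tau\ge\rho$. Then $\norm{\nabla F_\calB(x)-a_\calB}\le\tau$ on the ball,
so Lemma~\ref{lem:denoise} applies with $g=a_\calB$. Since $\norm Q\le2$, it
gives (c). It also gives $\Ex\norm{\Gamma(a_\calB)}_\Fro^2\le16\calH$, and hence
$\Ex\norm{\Gamma(a_\calB)-\Gamma_\calB}_\Fro\le16\calH/K$.

Let $\Sigma=\Ex\,\Gamma_\calB\Gamma_\calB^\top$. By the inequalities of Chebyshev
and Markov, with probability at least $0.97$,
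\[
\norm{\widehat\Gamma-\Ex\Gamma_\calB}_\Fro\le\frac{10K}{\sqrt{q'}},\qquad
\norm{\widehat\Sigma-\Sigma}_\Fro\le\frac{10K^2}{\sqrt{q'}},\qquad
\tr\widehat\Sigma\le1600\calH.
\]
Jensen's inequality gives
$\norm{\widehat\Gamma}_\Fro^2\le\tr\widehat\Sigma$. Thus $\Gamma_1$ has rank and
squared norm $O(\calH)$. Also $\tr J_2\le16\tr\widehat\Sigma/b=O(\log n)$. This
proves (a).

Let $\delta_\calB$ and $\delta$ be as in Lemma~\ref{lem:coco}. Expand
$\overline m$ about $a_\calB$, for both $x$ and $x'$, using
Lemma~\ref{lem:denoise}. This gives
\[
U(x)-U(x')=(I-\widehat\Gamma)\delta-\Ex[\Gamma_\calB(\delta_\calB-\delta)]+r,
\qquad
\norm r\le\frac{8\sqrt\calH\rho^2}\tau+\frac{32\calH\rho}K
+\frac{20K\rho}{\sqrt{q'}}.
\]
The three terms in $r$ come from the expansion, the truncation and the estimation
of $\Ex\Gamma_\calB$. Since $Q(I-\widehat\Gamma)=I-Q\Gamma_1$, we obtain
\[
e(x)-e(x')=Q\Gamma_1\delta+Q\,\Ex[\Gamma_\calB(\delta_\calB-\delta)]-Qr.
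\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:coco},
\[
\dotp v{e(x)-e(x')}\le
\Big(\norm{\Gamma_1^\top Q^\top v}+\frac{\norm{Q^\top v}_\Sigma}{\sqrt b}\Big)
\sqrt{2D_F(x,x')}+2\norm r\norm v.
\]
Because $2D_F(x,x')\le4\rho^2$, replacing $\Sigma$ by $\widehat\Sigma$ adds at
most $4\rho\norm{\widehat\Sigma-\Sigma}^{1/2}\norm v$. After this replacement the
first term is at most $\norm v_J\sqrt{D_F(x,x')}$. Choosing $\tau$, $K$ and then
$q'$ as large enough powers of $P$ makes the remaining terms at most
$\xi\norm v$.
\end{proof}

Next we show that a proximal step in the norm of $A=\lambda I+8J$ needs few full
batches. Set
\[
\rho_0=2D+\nu\sqrt{2N},\qquad \rho=3\kappa\rho_0,\qquad
\xi=\frac{\lambda^2}{224\rho}.
\]
Both $\rho$ and $1/\xi$ are polynomial.

\begin{lemma}\label{lem:prox}
Assume (a) and (b) of Lemma~\ref{lem:surrogate}, and let $\norm y\le\rho_0$. A
point $x^+$ satisfying \eqref{eq:prox} can be found with $O(\log P)$ full batches
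and polynomially many estimates $\widetilde V$ of $V$, each with error at most
$\xi$ and each at a point of norm at most $\rho$.
\end{lemma}

\begin{proof}
Let $\phi(x)=F(x)+\frac12\norm{x-y}_A^2$, and let $x_*$ be its minimizer. Since
$\lambda\norm{x_*-y}^2\le2(F(y)-F^\star)\le\norm{y-x^\star}^2$, we have
$\norm{x_*}\le\rho$. Write
\[
\Phi(x)=\phi(x)-\phi(x_*)=D_F(x,x_*)+\tfrac12\norm{x-x_*}_A^2.
\]

Given a point $x'$ in the ball of radius $\rho$, compute $\nabla F(x')$ with a
full batch. Run projected gradient steps in this ball along
\[
G(x)=\nabla F(x')+\widetilde V(x)-\widetilde V(x')+A(x-y).
\]
This vector is within $2\xi$ of $\nabla\phi(x)-e(x)+e(x')$, so its norm is
polynomial. By Lemma~\ref{lem:ogd}, polynomially many steps make the average of
$\dotp{G(x_t)}{x_t-x_*}$ at most $\rho\xi$.

Apply Lemma~\ref{lem:surrogate}(b) to the pairs $(x_t,x_*)$ and $(x',x_*)$, and
use $A\succeq8J$. We obtain
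\begin{align*}
\dotp{x_t-x_*}{e(x_t)-e(x')}
&\le\norm{x_t-x_*}_J\big(\sqrt{\Phi(x_t)}+\sqrt{\Phi(x')}\big)+4\rho\xi\\
&\le\tfrac12\norm{x_t-x_*}_A^2+\tfrac18\Phi(x_t)+\tfrac18\Phi(x')+4\rho\xi.
\end{align*}
On the other hand, strong convexity gives
$\dotp{\nabla\phi(x_t)}{x_t-x_*}\ge\Phi(x_t)+\frac12\norm{x_t-x_*}_A^2$. After
averaging over $t$, the mean iterate $\overline x$ satisfies
\[
\tfrac78\Phi(\overline x)\le\tfrac18\Phi(x')+9\rho\xi.
\]
Start from $x'=y$ and repeat this procedure $O(\log P)$ times. The result $x^+$
has $\Phi(x^+)\le14\rho\xi$. Since $\phi$ is $(2/\lambda)$-smooth in the norm
$\norm\cdot_A$, it follows that
$\norm{\nabla\phi(x^+)}_{A^{-1}}^2\le56\rho\xi/\lambda=\lambda/4$.
\end{proof}

\begin{lemma}\label{lem:outer}
Algorithm~A.1 makes at most $8/\lambda$ serious steps, and all its points $y$
satisfy $\norm y\le\rho_0$. If Lemma~\ref{lem:surrogate}(a) holds and every
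proximal step satisfies \eqref{eq:prox}, then the algorithm does not report
failure. Any point it returns has gap at most $1/2$.
\end{lemma}

\begin{proof}
By convexity, a serious step decreases $F(x)$ by at least $\lambda/8$. There are
thus at most $8/\lambda$ of them. Also $F(x)\le F(0)$, which implies
$\norm x\le2D$.

By Lemma~\ref{lem:grunbaum}, each null step multiplies $\gamma(\calK)$ by a
factor between $1/\mathrm e$ and $1-1/\mathrm e$. Jensen's inequality gives, for
every $v$,
\[
\mathrm e^{\dotp vz}\le\mathrm e^{\nu^2\norm v^2/2}/\gamma(\calK).
\]
Taking $v=z/\nu^2$ yields $\norm z^2\le2\nu^2N$, and so $\norm y\le\rho_0$.

Consider a null step. By \eqref{eq:prox},
$\dotp g{y-x^+}\ge\frac12\norm g_{A^{-1}}^2-\lambda/8$. Since
$y-x^+=(1-\lambda)(x-x^+)+\lambda(z-x^+)$ and $\dotp g{x-x^+}<\lambda/8$, we get
\[
\dotp g{z-x^+}\ge\frac{\norm g_{A^{-1}}^2}{2\lambda}-\frac14.
\]
Suppose some $v$ with $\norm v\le D$ satisfies $\dotp{g_t}{x_t^+-v}\ge1/2$ at all
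$N$ null steps. At each of them,
\[
\dotp{g_t}{z_t-v}\ge\frac{\norm{g_t}_{A^{-1}}^2}{2\lambda}+\frac14
\ge\frac{\norm{g_t}_{A^{-1}}}{\sqrt{2\lambda}}.
\]
A draw from $\gamma'=\mathcal N(v,\nu^2\lambda A^{-1})$ therefore violates each
cut with probability at most $\exp(-1/(4\lambda^2\nu^2))=1/(2N)$. Hence the final
set satisfies $\gamma'(\calK)\ge1/2$.

The data processing inequality and the formula for the divergence between
Gaussians give
\[
\tfrac12\log\frac1{\gamma(\calK)}-\log2\le\mathrm{KL}(\gamma'\,\|\,\gamma)
\le\frac{D^2}{2\nu^2}+\frac12\log\det(A/\lambda).
\]
Here $D^2/\nu^2=8\kappa^{1/3}\log(2N)$, and
\[
\log\det(A/\lambda)\le\rank(J_1)\log\Big(1+\frac{8\norm{J_1}}\lambda\Big)
+\frac{8\tr J_2}\lambda=O\big((b+\kappa^{1/3})\log^2(2n\kappa)\big).
\]
But $\log(1/\gamma(\calK))\ge0.45N$ after $N$ null steps. This is a contradiction
when $C_2$ is large.

We conclude that $\max_{\norm v\le D}\min_t\dotp{g_t}{x_t^+-v}\le1/2$. The
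minimax theorem then provides $p$ satisfying \eqref{eq:certificate}. Finally, the
$g_t$ are exact gradients. Whenever \eqref{eq:certificate} holds, convexity and
the choice $v=x^\star$ give $F(\sum_tp_tx_t^+)-F^\star\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
An attempt requires polynomially many estimates of $V$. By
Lemma~\ref{lem:surrogate}(c), Chebyshev's inequality and a union bound, averaging
polynomially many batches for each estimate makes all errors at most $\xi$ with
probability at least $0.99$. By Lemmas~\ref{lem:prior}, \ref{lem:surrogate},
\ref{lem:prox} and~\ref{lem:outer}, an attempt therefore halves the gap bound
with probability at least $0.9$. In all other cases it either still halves the
bound or reports failure.

An attempt uses $O(nb\log n)$ samples to construct $\pi$. It uses
$O((N+\kappa^{1/3})\log P)$ full batches and polynomially many further batches of
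size $b\le\sqrt\kappa$. Its total cost is
\[
O\big(n(b+\kappa^{1/3})\log^3(2n\kappa)\big)+P^{O(1)}\quad\text{samples}.
\]
After a success, recenter at the returned point and halve $\Delta$. After a
failure, repeat the attempt with fresh batches. We need
$\lceil\log_2(1/\varepsilon)\rceil$ successes. By Markov's inequality,
$12\lceil\log_2(1/\varepsilon)\rceil$ attempts suffice with probability at least
$0.9$. Dividing the total cost by $n$ proves the theorem.
\end{proof}

\end{document}
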